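# Banach-Mazur Parity Games and the Order of Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite stochastic parity game between Eve and Adam, chance can be replaced by two further players, Banach and Mazur. Oualhadj, Tible and Varacca showed that this preserves almost-sure winning when the four strategies are quantified in one particular order, and that another natural order fails. We determine what each of the 24 orders computes. For finite arenas, parity objectives and pure strategies, the orders define four winning regions, distinct in general, and each is an almost-sure region. Draw the random transitions in advance, independently for every time, state and action. The four regions arise by showing the draws to nobody, to Adam, to Eve, or to both, where a player who alone sees the draws also chooses a strategy last. Computing each region is polynomial-time equivalent to solving parity games. Positional strategies suffice for Eve to win almost surely against an Adam who sees all the draws. The classification does not extend to branching quantifiers: using the axiom of choice, we give a counterexample with three states.

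## 1 Introduction

Controller synthesis is commonly phrased as a game on a finite graph, where Eve stands for the controller and Adam for its environment. If some transitions are random, one asks whether Eve can meet her objective with probability 1. For parity objectives the answer does not depend on the values of the nonzero probabilities, which suggests that chance is only acting as a fairness assumption.

Topology makes this precise. Staiger [15] and Völzer and Varacca [16] proved that an $\omega$-regular set of paths of a finite Markov chain has probability 1 exactly when it is co-meager. Chance can thus be replaced by two players, Banach and Mazur, who take turns extending the path. Asarin, Chane-Yack-Fa and Varacca [1] carried this over to Markov decision processes. Oualhadj, Tible and Varacca [13] carried it over to stochastic parity games, and Carayol and Serre [4] studied topological winning on infinite arenas and under imperfect information.

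The game of [13] involves four strategies: $\sigma$ for Eve, $\tau$ for Adam, $\beta$ for Banach, who helps Eve, and $\mu$ for Mazur, who helps Adam. Almost-sure winning corresponds to the order $\exists\sigma\,\forall\tau\,\exists\beta\,\forall\mu$. An example in [13, Section 3.5], going back to [1], shows that the simpler order $\exists\sigma\,\exists\beta\,\forall\tau\,\forall\mu$ gives a different answer, and that order is set aside. We ask what it computes, and what the remaining orders compute.

We show that every order has a probabilistic meaning. Write the outcomes of all random transitions, for all times, on a *tape* $\xi$ of independent draws, and read $\forall^*\xi$ as "for almost every tape". For finite parity games and pure strategies, each order is equivalent to the statement on its line of the following table (cf. Theorem 9).

| Order of the strategies | Stochastic statement | Who sees the tape |
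|---|---|---|
| $\sigma$ before $\mu$, and $\tau$ before $\beta$ | $\exists\sigma\ \forall\tau\ \forall^*\xi$ | nobody |
| $\sigma$ before $\mu$, and $\beta$ before $\tau$ | $\exists\sigma\ \forall^*\xi\ \forall\tau$ | Adam |
| $\mu$ before $\sigma$, and $\tau$ before $\beta$ | $\forall\tau\ \forall^*\xi\ \exists\sigma$ | Eve |
| $\mu$ before $\sigma$, and $\beta$ before $\tau$ | $\forall^*\xi\ \exists\sigma\ \forall\tau$ | both |

The first line follows from [13]. The order set aside there belongs to the second line, so it describes synthesis against an environment that knows every future coin toss. We show that positional controllers suffice for this problem, and that all four problems reduce to ordinary parity games of polynomial size (cf. Theorem 10). Within each of the last three lines, the six orders are equivalent to one another even for Borel objectives (cf. Section 3). Finally, the rule expressed by the table fails for a branching quantifier (cf. Theorem 16).

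Foreseen randomness has been studied for other objectives. Pla et al. [14] show that optimal planning with two steps of transition look-ahead is NP-hard for discounted and average rewards. In the percolation games of Garnier and Ziliotto [8], both players see a random environment on $\mathbb Z^d$. For the last line of the table, decidability already follows from automata theory, since an alternating parity automaton recognises the tapes on which Eve wins, but that route has an exponential cost. To our knowledge the classification, the three further transfer results and their polynomial reductions are new.

## 2 Preliminaries

### 2.1 Stochastic games

**Games and paths.** A stochastic game $\mathcal G=(S,(S_{\mathsf E},S_{\mathsf A}),A,\mathcal P)$ has a finite set $S$ of states, divided between Eve ($\mathsf E$) and Adam ($\mathsf A$), a finite nonempty set $A$ of actions, and a distribution $\mathcal P(s,a)$ on $S$ for each state and action. We write $\Delta(s,a)$ for its support, $n$ for $|S|$, and $p$ for the least nonzero transition probability.

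A *path* is a sequence $s_0a_0s_1a_1\cdots$ with $s_{t+1}\in\Delta(s_t,a_t)$. Its *round* $t$ is $(s_t,a_t,s_{t+1})$. A *history* is a finite prefix ending in a state. An *objective* is a Borel set $\Phi$ of paths.

**Strategies and tapes.** A strategy $\sigma$ of Eve, or $\tau$ of Adam, maps each history ending in a state of that player to an action. It is *positional* if it depends only on the last state. All strategies in this paper are pure.

A *letter* is a map $f$ with $f(s,a)\in\Delta(s,a)$ for all $s,a$. A round $(s,a,s')$ *follows* $f$ if $s'=f(s,a)$. A *tape* is a sequence $\xi=f_0f_1\cdots$ of letters, and a path follows $\xi$ if each round $t$ follows $f_t$. In a random tape, the entries $f_t(s,a)$ are independent and have law $\mathcal P(s,a)$.

An initial state, two strategies and a tape determine a path. For fixed strategies and a random tape, this path has the usual law of the stochastic game. The quantifier $\forall^*\xi$ means "for all tapes outside a null set". Our lower bounds on probabilities are always witnessed by Borel sets.

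### 2.2 Banach-Mazur games

We recall the four-player game of [13]. At every moment one of the two *Nature players*, Banach or Mazur, has the *lead*. In each round the owner of the state $s$ chooses an action $a$. The leader then either chooses the successor in $\Delta(s,a)$ or *passes*, which is written $\bot$. If he passes, the other Nature player takes the lead and must choose the successor. A *play* is a path in which the passes are recorded. Mazur *starts*, that is, has the initial lead, unless we say otherwise.

The strategies $\beta$ of Banach and $\mu$ of Mazur see the whole finite play. They must be *progressive*: whatever the past and whatever actions are chosen, the player eventually passes. Eve and Adam do not see the passes, so their strategies are those of Section 2.1. Four strategies and an initial state induce a play with infinitely many passes.

**Remark 1.** Let $T$ be a prefix-closed set of finite plays with no infinite branch on which Banach keeps the lead forever. Any behaviour of Banach on $T$ extends to a progressive strategy, by passing at the first opportunity outside $T$. The same holds for Mazur. In particular, every play with infinitely many passes respects some $\mu$. Likewise every path respects some $\tau$. We say that these strategies *replay* it.

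### 2.3 Parity games

Given priorities $\chi:S\to\{0,\dots,d\}$, the objective $\mathsf{Par}$ consists of the paths on which $\limsup_t\chi(s_t)$ is even. The priority of round $t$ is $\chi(s_t)$. For complexity statements we renumber the priorities so that $d\le n$. A *Rabin condition* is a finite disjunction of statements of the form "$U$ is visited finitely often and $U'$ infinitely often".

**Theorem 2** (known results).

1. Two-player games of perfect information with Borel winning sets are determined [12].
2. On a finite graph without chance, a player with a Rabin objective has one positional strategy that wins from all of her winning positions [11, 17]. In a parity game this applies to both players [6].
3. From each state of a finite stochastic parity game, either Eve has a positional strategy that wins almost surely against every $\tau$, or Adam has a positional strategy that wins with positive probability against every $\sigma$ [5, 18]. Finding the states of the first kind reduces in polynomial time to solving a parity game [5].

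The *attractor* $\mathsf{Attr}(U)$ is the least set $Y\supseteq U$ with the following closure properties. It contains $s\in S_{\mathsf E}$ if $\Delta(s,a)$ meets $Y$ for some $a$, and it contains $s\in S_{\mathsf A}$ if $\Delta(s,a)$ meets $Y$ for every $a$. The *rank* of a state is the stage at which it enters $Y$. From outside $\mathsf{Attr}(U)$, Adam has a positional strategy that keeps every path outside $\mathsf{Attr}(U)$.

## 3 Orders of quantifiers

In Sections 3.1–3.3 the objective $\Phi$ is any Borel set, and either Nature player may start.

### 3.1 Informed players

**Definition 3.** An *order* $Q$ is a permutation of $\exists\sigma$, $\forall\tau$, $\exists\beta$, $\forall\mu$. It *holds* at $s$ if the sentence "$Q$: the path induced from $s$ is in $\Phi$" is true. We write $\mathsf{Win}(Q)$ for the set of states where $Q$ holds when Mazur starts.

Eve is *informed* in $Q$ if $\mu$ comes before $\sigma$. Adam is *informed* if $\beta$ comes before $\tau$. The set of informed players is $I(Q)\subseteq\{\mathsf E,\mathsf A\}$.

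Each of the four values of $I(Q)$ is taken by six orders.

**Duality.** The *dual game* exchanges $S_{\mathsf E}$ with $S_{\mathsf A}$ and complements $\Phi$. For parity objectives, complementing amounts to adding 1 to every priority. Negating $Q$ and renaming $\sigma\leftrightarrow\tau$, $\beta\leftrightarrow\mu$ gives an order $Q'$. Then $Q$ fails at $s$ exactly when $Q'$ holds at $s$ in the dual game with the other Nature player starting. If $I(Q)=\{\mathsf E\}$, then $I(Q')=\{\mathsf A\}$.

### 3.2 Two informed players

The *lead game* is the perfect-information game between the team of Eve and Banach and the team of Adam and Mazur, with all passes visible. A play with finitely many passes is lost by the team of its last leader. Other plays are decided by $\Phi$.

**Proposition 4.** If $I(Q)=\{\mathsf E,\mathsf A\}$, then $Q$ holds at $s$ if and only if Eve's team wins the lead game from $s$.

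*Proof.* Let $\lambda$ be a winning strategy of Eve's team. By Remark 1, its choices for Banach on the plays that respect $\lambda$ extend to a progressive $\beta$. Given $\mu$, there is at most one way to insert passes into a history so as to respect $\beta$ and $\mu$. Let $\sigma_\mu$ insert them and then consult $\lambda$.

For all $\tau$ and $\mu$, the play induced by $\sigma_\mu,\tau,\beta,\mu$ respects $\lambda$ and has infinitely many passes, so its path is in $\Phi$. Since $\mu$ comes before $\sigma$, the order $Q$ holds.

If Eve's team has no winning strategy, Adam's team has one by Borel determinacy. The symmetric construction gives a strategy $\mu$ and a map $\beta\mapsto\tau_\beta$. These refute $Q$, because $\beta$ comes before $\tau$. ∎

### 3.3 One informed player

We first make Banach's behaviour independent of earlier passes. This adapts the construction of decomposition-invariant strategies in Banach-Mazur games [9].

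A *move* at a history $h$ is a finite tree of histories with root $h$ and depth at least one, in which each inner node $h'$ has exactly one child $h'as'$ for each action $a$. A path *completes* the move if it goes through a leaf. Fix an initial state, and let $\mathsf{Out}(\beta)$ be the set of paths of those plays that respect $\beta$ and have infinitely many passes.

**Lemma 5.** For every $\beta$ there are moves $m_h$, a Borel set $X$ and a strategy $\beta^*$ of Banach such that
$$\mathsf{Out}(\beta^*)\subseteq X\subseteq\mathsf{Out}(\beta).$$
If Mazur starts, $X$ is the set of paths that complete $m_h$ for infinitely many $h$.

*Proof.* Call a finite play *ready* if it ends in a state, respects $\beta$, and leaves Mazur in the lead. A history $h$ underlies finitely many ready plays $\alpha_1,\dots,\alpha_k$. If $k=0$, let $m_h$ be any move. Otherwise $m_h$ consists of $k$ successive stages.

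At stage $j$, extend $\alpha_j$ to the current history by ascribing all rounds since $h$ to Mazur, and let him pass in the next round. Then choose successors according to $\beta$ until $\beta$ passes. In that last round choose an arbitrary successor. The resulting tree is finite, by progressiveness and König's lemma.

If a path completes $m_h$, then every ready play over $h$ extends to a ready play over the leaf with two more passes. It extends further to a ready play over any longer prefix, by letting Mazur keep the lead.

Let $X$ be the set of paths that complete infinitely many $m_h$ and have a prefix underlying a ready play. The second condition is automatic if Mazur starts. The set $X$ is $G_\delta$, and iterating the extension above gives $X\subseteq\mathsf{Out}(\beta)$.

If Banach starts, $\beta^*$ copies $\beta$ until the first pass. Whenever $\beta^*$ receives the lead, it chooses any successor, thereby producing a history $h$. It then plays $m_h$ down to a leaf and passes in the next round. Thus $\mathsf{Out}(\beta^*)\subseteq X$. ∎

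**Proposition 6.** The six orders with $I(Q)=\{\mathsf A\}$ are equivalent. So are the six orders with $I(Q)=\{\mathsf E\}$.

*Proof.* By duality it suffices to treat $\{\mathsf A\}$. Up to exchanging adjacent quantifiers of the same kind, the orders are
$$Q_1=\exists\sigma\,\exists\beta\,\forall\tau\,\forall\mu,\qquad Q_2=\exists\sigma\,\forall\mu\,\exists\beta\,\forall\tau,\qquad Q_3=\exists\beta\,\forall\tau\,\exists\sigma\,\forall\mu .$$
The first implies the other two.

Let $\sigma$ witness $Q_2$, and consider the lead game with Eve's actions dictated by $\sigma$. Suppose that Adam's team has a winning strategy $\lambda$. Its choices for Mazur extend to a progressive $\mu$. For every $\beta$, the play of $\sigma,\beta,\lambda$ has infinitely many passes and violates $\Phi$, and some $\tau$ replays it. This contradicts the choice of $\sigma$. By determinacy Banach has a winning strategy. Its progressive extension and $\sigma$ witness $Q_1$.

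Let $\beta$ witness $Q_3$, and take $X$ and $\beta^*$ from Lemma 5. Consider the game in which Eve chooses her actions, while one opponent chooses Adam's actions and all successors. The opponent wins if the path is in $X\setminus\Phi$. Suppose that he has a winning strategy, and let $\tau$ be its choice of actions. For every $\sigma$, the resulting path is in $\mathsf{Out}(\beta)\setminus\Phi$, so it is induced by $\sigma,\tau,\beta$ and some $\mu$. This contradicts the choice of $\beta$. Hence Eve has a winning strategy $\sigma$, and $(\sigma,\beta^*)$ witnesses $Q_1$. ∎

### 3.4 The die is cast

From now on the objective is $\mathsf{Par}$.

**Definition 7.** Let $\mathsf{win}$ abbreviate "the path determined by $s,\sigma,\tau,\xi$ is in $\mathsf{Par}$". Put
$$\begin{aligned}
W_\emptyset&=\{s\mid \exists\sigma\,\forall\tau\,\forall^*\xi\ \mathsf{win}\}, &\qquad W_{\mathsf A}&=\{s\mid \exists\sigma\,\forall^*\xi\,\forall\tau\ \mathsf{win}\},\\
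W_{\mathsf E}&=\{s\mid \forall\tau\,\forall^*\xi\,\exists\sigma\ \mathsf{win}\}, & W_{\mathsf{EA}}&=\{s\mid \forall^*\xi\,\exists\sigma\,\forall\tau\ \mathsf{win}\}.
\end{aligned}$$

The set $W_\emptyset$ is the usual almost-sure region. Moving quantifiers gives
$$W_{\mathsf A}\subseteq W_\emptyset\cap W_{\mathsf{EA}},\qquad W_\emptyset\cup W_{\mathsf{EA}}\subseteq W_{\mathsf E}.$$

**Example 8.** The following games have two actions, *wait* and *go*. The state $u$ belongs to Adam and has priority 2. The state $e$ belongs to Eve and has priority 3. The sinks $\mathit{good}$ and $\mathit{bad}$ have priorities 2 and 3. Unless stated otherwise, *wait* is a self-loop. Random choices are uniform.

- In $\mathcal G_1$, *go* leads from $u$ to $e$ or $\mathit{good}$, and both actions lead from $e$ to $u$. This is essentially the example of [1, 13]. Adam wins only if he sees the tape, by going exactly when it sends him to $e$. So $u$ lies in $W_\emptyset$ and $W_{\mathsf E}$, and in neither of the other regions.
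- In $\mathcal G_2$, *go* leads from $e$ to $\mathit{good}$ or $\mathit{bad}$. Here $e$ lies in $W_{\mathsf{EA}}$ and $W_{\mathsf E}$, and in neither of the other regions.
- In $\mathcal G_3$, *go* leads from $u$ to $e$, and from $e$ to $u$ or $\mathit{good}$. We have $u\in W_\emptyset$, as Eve can always go. We have $u\in W_{\mathsf{EA}}$, as she can wait for a favourable letter. An Adam who sees the tape beats both of her positional choices at $e$, so Theorem 10 below gives $u\notin W_{\mathsf A}$.

Thus the four regions are pairwise distinct in the disjoint union of $\mathcal G_1$ and $\mathcal G_2$. The game $\mathcal G_3$ also shows that $W_{\mathsf A}$ is not a limit of games with bounded look-ahead. If Adam sees only the next $k$ letters, Eve wins almost surely by waiting $k$ rounds before each *go*.

## 4 Main Theorem

### 4.1 A transfer theorem

**Theorem 9** (Transfer theorem). In every finite stochastic parity game, $\mathsf{Win}(Q)=W_{I(Q)}$ for each of the 24 orders $Q$.

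**Theorem 10.** For finite stochastic parity games the following hold.

1. For each $I$, computing $W_I$ is polynomial-time equivalent to computing the winning region of a parity game without chance.
2. One positional $\sigma$ witnesses $s\in W_{\mathsf A}$ for all such $s$. One positional $\tau$ witnesses $s\notin W_{\mathsf E}$ for all such $s$.
3. From $W_{\mathsf{EA}}$, Eve wins on almost every tape, against every $\tau$, while reading at most $N=2n(d+1)+1$ letters ahead.

We derive these theorems from three propositions, proved in the rest of the section. The first restates the transfer and determinacy theorems of [13].

**Proposition 11** ([13]). Let Mazur start. If $s\in W_\emptyset$, then $\exists\sigma\,\forall\tau\,\exists\beta\,\forall\mu$ the path induced from $s$ is in $\mathsf{Par}$. Otherwise, $\exists\tau\,\forall\sigma\,\exists\mu\,\forall\beta$ it is not in $\mathsf{Par}$.

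For the second, cut the tape into consecutive *blocks* of $N$ letters.

**Proposition 12.** Suppose that Eve's team wins the lead game from $s$. Then there is a word $w$ of $N$ letters with the following property. Let $\xi$ have infinitely many blocks equal to $w$, including the first block if Banach starts. On $\xi$, Eve has a strategy that wins from $s$ against every $\tau$. It uses only the current state, the time modulo $N$, and whether the current block is $w$.

For the third, say that a tape *defeats* $\sigma$ from $s$ if some path from $s$ respects $\sigma$, follows the tape, and violates $\mathsf{Par}$. For a letter $g$, a *$g$-stretch* is a sequence of $n$ consecutive rounds that all follow $g$.

**Proposition 13.** There are a set $V\subseteq S$, a positional strategy $\sigma_0$ and a letter $g$ such that:

- **(a)** If $Q_1=\exists\sigma\,\exists\beta\,\forall\tau\,\forall\mu$ holds at $s$ when Mazur starts, then $s\in V$.
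- **(b)** Let a path respect $\sigma_0$ and contain infinitely many $g$-stretches. If it begins in $V$, or begins in $\mathsf{Attr}(V)$ with a $g$-stretch, then it is in $\mathsf{Par}$.
- **(c)** From $s\notin V$, every $\sigma$ is defeated with probability at least $\delta=p^{\,n(d+1)+1}$. From $s\notin\mathsf{Attr}(V)$, every $\sigma$ is defeated with probability 1.

*Proof of Theorem 9.* Every finite word of letters has positive probability. Hence almost every tape contains it infinitely often, also when only aligned occurrences are counted.

*Nobody is informed.* Here $\tau$ comes before $\beta$, so the first alternative of Proposition 11 implies $Q$. Also $\sigma$ comes before $\mu$, so the second alternative refutes $Q$.

*Both are informed.* If $Q$ holds at $s$, Propositions 4 and 12 give $s\in W_{\mathsf{EA}}$. Otherwise Adam's team wins the lead game. Apply Proposition 12 to the dual game, in which Banach starts. On a set of tapes of positive probability, Adam has a strategy that beats every $\sigma$. Thus $s\notin W_{\mathsf{EA}}$.

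*Only Adam is informed.* By Proposition 6 we may take $Q=Q_1$. Let $\beta_0$ follow $g$ for $n$ rounds whenever Banach has the lead, and then pass. By (b), the pair $(\sigma_0,\beta_0)$ witnesses $Q_1$ on $V$, and $\sigma_0$ witnesses $V\subseteq W_{\mathsf A}$. With (a) and (c) we obtain
$$\mathsf{Win}(Q_1)=V=W_{\mathsf A}.$$

*Only Eve is informed.* By duality and Proposition 6, it suffices to show that the following are equivalent in every game:

- (i) $Q_1$ holds at $s$ when Banach starts;
- (ii) some $\sigma$ is not almost surely defeated from $s$.

If $s\in\mathsf{Attr}(V)$, then $(\sigma_0,\beta_0)$ witnesses (i) by (b). Also, $\sigma_0$ is not defeated by any tape that begins with $g^n$ and contains $g^n$ infinitely often, which gives (ii).

If $s\notin\mathsf{Attr}(V)$, then (ii) fails by (c). To refute (i), fix $\sigma$ and $\beta$. Adam keeps the path outside $\mathsf{Attr}(V)$ until Banach has passed and Mazur has chosen a successor. Now Mazur leads at a state outside $V$. By (a), the play has a continuation that respects $\sigma$ and $\beta$, has infinitely many passes, and violates $\mathsf{Par}$. Some $\tau$ and $\mu$ replay it. ∎

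The last case shows that $S\setminus W_{\mathsf E}$ is the set $\mathsf{Attr}(V)$ of the dual game.

### 4.2 Winning states

A *ticked game* is a finite perfect-information game between $\mathsf E$ and $\mathsf A$, played in rounds. A round leads from one *main position* to another through a bounded number of choices. It carries a priority in $\{0,\dots,d\}$ and a *signal*, which is $1$, $2$ or *tick*. If there are infinitely many ticks, $\mathsf E$ wins when the limsup of the priorities is even. Otherwise she wins when the signal 2 occurs infinitely often.

**Lemma 14.** A ticked game with $k$ main positions reduces to a parity game that is larger by a factor $O(d+1)$. Put $K=k(d+1)$. From their respective winning regions, the players have winning strategies with these properties:

- under that of $\mathsf E$, no $K$ consecutive rounds all have signal 1;
- under that of $\mathsf A$, any interval without ticks has at most $K$ rounds with signal 2.

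*Proof.* Store the largest priority $m$ seen since the last tick, the current round included. A ticked round emits $m+4$ and resets $m$ to 0. Any other round emits its signal. The parity condition on the emitted numbers is the winning condition of the ticked game. The product has $K$ main positions, and we take positional winning strategies in it.

A sequence of $K$ rounds with signal 1 contains a cycle that emits only 1. Against the strategy of $\mathsf E$, the opponent could repeat this cycle and win. Among $K+1$ rounds with signal 2 in an interval without ticks, two begin at the same position. This gives a cycle whose largest emitted number is 2, which $\mathsf E$ could repeat against the strategy of $\mathsf A$. ∎

**The lead game** is a ticked game with $2n$ main positions, each consisting of a state and a leader. A round is ticked if it contains a pass. Otherwise its signal is 1 if Banach leads and 2 if Mazur leads.

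**The suggestion game** has the states as main positions. A round from $s$ has priority $\chi(s)$ and proceeds as follows.

1. The owner of $s$ chooses an action $a$.
2. $\mathsf E$ *suggests* some $x\in\Delta(s,a)$ and decides whether to tick.
3. $\mathsf A$ chooses the successor $s'\in\Delta(s,a)$. He *overrides* if $s'\ne x$.

An unticked round has signal 2 if it is an override, and signal 1 otherwise. We define $V$ to be the winning region of $\mathsf E$ in this game. The idea of letting Eve propose Nature's moves and her opponent contest them comes from the simulation games of [3, 4].

*Proof of Theorem 10.* Items 2 and 3 follow from the proof of Theorem 9, using $\sigma_0$ in the game and in its dual, and the strategy of Proposition 12.

For item 1, Lemma 14 turns the lead game and the suggestion game into parity games of polynomial size. They give $W_{\mathsf{EA}}$ and $W_{\mathsf A}$. The suggestion game of the dual game, followed by one attractor computation, gives $W_{\mathsf E}$. Theorem 2 covers $W_\emptyset$. Conversely, if all transitions are deterministic, each $W_I$ is the ordinary winning region. ∎

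Any algorithm for parity games therefore applies, for instance the quasi-polynomial one of [2].

### 4.3 From the lead game to a single word

Banach reacts to the history, whereas a word must serve all histories at once. We merge his reactions by using positional strategies in an auxiliary Rabin game.

*Proof of Proposition 12.* Consider the following game, played in blocks of $N$ rounds. Before each block, $\mathsf A$ declares it *clean* or *spoiled*. If Banach starts, the first block is clean. Actions are chosen by the owners of the states. Successors are chosen by $\mathsf E$ in clean blocks and by $\mathsf A$ in spoiled ones. $\mathsf E$ wins if only finitely many blocks are clean or the path is in $\mathsf{Par}$.

She wins from $s$ by simulating the lead game with the strategy of Lemma 14, for which $K=N-1$. In a spoiled block, the simulated Mazur keeps the lead and copies the choices of $\mathsf A$. In a clean block he passes in the first round, unless Banach already leads. Then $\mathsf E$ copies Banach's choices until Banach passes. By Lemma 14 this happens within the block. From that round to the end of the block, she chooses arbitrary successors and ascribes them to Mazur.

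So Mazur leads at the end of every block, and the simulation can continue. Infinitely many clean blocks give infinitely many passes, hence a path in $\mathsf{Par}$.

The objective of $\mathsf E$ is a Rabin condition. Her positions have the form $(s',i,b)$ or $(s',a,i,b)$, where $0\le i<N$ and $b$ is the type of the block. Take a positional winning strategy. Let $g_i(s',a)$ be its choice at $(s',a,i,\text{clean})$, and put $w=g_0\cdots g_{N-1}$.

Given $\xi$, let $\mathsf A$ declare a block clean exactly when it equals $w$, and let him copy $\xi$ in spoiled blocks. Eve takes her actions from the positional strategy. Every resulting path that follows $\xi$ is a play of the block game that respects this strategy and has infinitely many clean blocks. It is therefore in $\mathsf{Par}$. ∎

### 4.4 Positional strategies

*Proof of Proposition 13(a).* Let $(\sigma,\beta)$ witness $Q_1$ at $s$, and take the moves $m_h$ and the set $X$ of Lemma 5. By Remark 1, every path of $X$ that respects $\sigma$ is in $\mathsf{Par}$.

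In the suggestion game, $\mathsf E$ chooses actions by $\sigma$. She keeps a base history $h$, initially $s$, and suggests successors according to $m_h$ without ticking. When a leaf of $m_h$ has been reached, she spends one round making an arbitrary suggestion and ticking. After each tick or override, the current history becomes the base.

If she ticks infinitely often, the path is in $X$, hence in $\mathsf{Par}$. Otherwise there are infinitely many overrides, since moves are finite. So $s\in V$. ∎

*Proof of Proposition 13(b).* We replace the winning condition of the suggestion game by the following Rabin condition:

> **(R)** Either there are finitely many ticks and infinitely many overrides, or, for some even $c$, there are finitely many rounds of priority above $c$ and infinitely many ticked rounds of priority $c$.

Condition (R) implies the original condition. Conversely, $\mathsf E$ can enforce (R) from $V$. She simulates a winning strategy for the original condition, whose ticks cut the play into segments, each ending with a tick except for a possible infinite last one. In each segment she also ticks every round whose priority exceeds all earlier priorities of that segment.

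This adds at most $d+1$ ticks per segment. If there were finitely many original ticks, the first case of (R) holds. Otherwise the limsup $c$ of the priorities is even, and infinitely many segments have maximum $c$. Each of them contains a ticked round of priority $c$, so the second case holds.

Thus $V$ is the winning region for (R). By Theorem 2, $\mathsf E$ has a positional strategy that wins (R) on $V$. It consists of actions $\sigma_0(s)$, suggestions $g(s,a)$, and a decision to tick that depends only on $(s,a)$. Every path from $V$ that respects $\sigma_0$ underlies a play of this strategy. Such a path stays in $V$, because (R) is prefix independent.

A $g$-stretch of this play contains a cycle without overrides. The cycle must contain a tick, since otherwise $\mathsf A$ could repeat it forever and violate (R). Infinitely many $g$-stretches therefore give infinitely many ticks. The second case of (R) then holds, and the path is in $\mathsf{Par}$.

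Values outside $V$ were not used. On $\mathsf{Attr}(V)\setminus V$, redefine $\sigma_0$ and $g$ so that every round which respects $\sigma_0$ and follows $g$ lowers the rank. An initial $g$-stretch then leads into $V$. ∎

### 4.5 How Adam uses the tape

It remains to defeat an arbitrary strategy of Eve outside $V$. Her strategy may use infinite memory, so the coincidence of measure and category on finite Markov chains is not available. We use a consequence of Lévy's zero-one law instead. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $f_0,\dots,f_{t-1}$.

**Lemma 15.** Let $\delta>0$. For $t\ge t_0$, let $D_t\in\mathcal F_t$ and let $Z_t$ be Borel sets of tapes with $\mathbb P(Z_t\mid\mathcal F_t)\ge\delta$ on $D_t$. Then almost every tape in $\bigcap_tD_t$ lies in $Z=\bigcup_tZ_t$.

*Proof.* On $\bigcap_tD_t$ we have $\mathbb P(Z\mid\mathcal F_t)\ge\delta$ for all $t\ge t_0$. By Lévy's law, these conditional probabilities converge almost surely to the indicator of $Z$. ∎

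*Proof of Proposition 13(c).* Fix $s\notin V$ and $\sigma$. Let $\lambda$ be the winning strategy of $\mathsf A$ in the suggestion game given by Lemma 14, with $K=n(d+1)$.

A *node* is a finite play of the suggestion game from $s$ that ends in a main position, respects $\lambda$, and in which Eve's actions respect $\sigma$. There are countably many nodes. At a node the next action is determined, while suggestions and ticks are ours to choose. We choose them so that the replies of $\lambda$ agree with the tape.

**Attempts.** Let $v$ be a node with $t$ rounds. The *attempt* from $v$ extends $v$ while reading $f_t,f_{t+1},\dots$. It ticks in its first round and never again. In each round, let $y$ be the successor prescribed by the tape, and let $r(x)$ be the reply of $\lambda$ to the suggestion $x$.

- If $r(x)=x$ for all $x$, we suggest $y$. The successor is then $y$.
- Otherwise the round is *risky*. We suggest the first $x$, in a fixed order, with $r(x)\ne x$. The attempt continues if $r(x)=y$, and *fails* otherwise.

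Let $Z_v$ be the event that this attempt never fails. It is independent of $\mathcal F_t$. Each unticked risky round, completed by the reply of $\lambda$, has signal 2. By Lemma 14 an attempt therefore has at most $K+1$ risky rounds.

Whether a round is risky is determined before its letter is read, and so is the required value $r(x)$. Each risky round is thus survived with conditional probability at least $p$. Hence
$$\mathbb P(Z_v)\ge p^{K+1}=\delta .$$

**Chaining attempts.** For $j>t$, let $D_j$ be the event that the attempt from $v$ has not failed before round $j$, and let $v_j$ be the node it has then reached. Both are determined by $\mathcal F_j$, and $\bigcap_jD_j=Z_v$.

Apply Lemma 15 to the events $D_j\cap Z_{v_j}$. Almost surely, if the attempt from $v$ never fails, then it goes through a strictly later node whose own attempt never fails. By countability this holds almost surely for all nodes $v$ at once.

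Take a tape with this property on which the attempt from the initial node never fails. Such tapes have probability at least $\delta$. Follow this attempt to a later node whose attempt never fails, switch to that attempt, and repeat. The limit is a play that respects $\lambda$ and has infinitely many ticks, so its path violates $\mathsf{Par}$. The path also respects $\sigma$ and follows the tape. Thus the tape defeats $\sigma$.

**Outside the attractor.** Let $s\notin\mathsf{Attr}(V)$, and let Adam keep the path outside $\mathsf{Attr}(V)$. After $t$ rounds, the history is determined by $\mathcal F_t$ and ends outside $V$. By what we just proved, the remaining tape defeats the continuation of $\sigma$ with conditional probability at least $\delta$. By Lemma 15, almost surely this happens for some $t$. As $\mathsf{Par}$ is prefix independent, the whole tape then defeats $\sigma$. ∎

### 4.6 Uninformed players

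For completeness we include a short proof of the result of [13], by a standard end-component argument.

*Proof of Proposition 11.* Given $\sigma$ and $\tau$, consider the tree of histories from $s$ that respect both. Let $R(h)$ be the set of state-action pairs played at or below $h$. Call $h$ *stable* if $R(h')=R(h)$ for all its descendants $h'$. Every node has a stable descendant. For stable $h$, the set $R(h)$ is closed under successors and strongly connected. Call $h$ even or odd according to the largest priority in $R(h)$.

Below a stable node, either Nature player can visit this largest priority in each of his turns. So Banach has a strategy that beats every $\mu$ if all stable nodes are even. Mazur, who starts, has a strategy that beats every $\beta$ if some stable node is odd.

Let $s\in W_\emptyset$, and let $\sigma$ be positional and almost-surely winning. Suppose that some $\tau$ gives an odd stable node $h$. Adam can reach $h$ with positive probability and then cycle, at each of his states, through its actions in $R(h)$. Almost surely all of $R(h)$ is then visited infinitely often, a contradiction.

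Let $s\notin W_\emptyset$, and let $\tau$ be positional and positively winning. Suppose that some $\sigma$ gives only even stable nodes. From every state occurring in the tree, some even $R(h)$ is reachable using pairs played in the tree. By following shortest such routes, Eve almost surely reaches one. She then cycles through its actions and wins almost surely against $\tau$, a contradiction. ∎

## 5 Branching quantifiers

In the orders with $I(Q)=\{\mathsf A\}$, the strategy $\sigma$ cannot depend on $\mu$, and $\beta$ cannot depend on $\tau$. By Proposition 6, it does not help to let $\sigma$ depend on $\tau$, nor to let $\beta$ depend on $\mu$. Allowing exactly these two dependencies together requires a branching quantifier in the sense of Henkin [10]. This does change the winner.

**Theorem 16** (ZFC). In the game $\mathcal G_3$ of Example 8, every order with $I(Q)=\{\mathsf A\}$ fails at $u$. Yet there are maps $\tau\mapsto\sigma_\tau$ and $\mu\mapsto\beta_\mu$ such that, for all $\tau$ and $\mu$, the path induced from $u$ by $\sigma_\tau,\tau,\beta_\mu,\mu$ is in $\mathsf{Par}$.

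*Proof.* The first claim follows from Example 8 and Theorem 9. For the second, we give Eve and Banach a continuum of candidates each and then diagonalise, as in the construction of an undetermined game [7]. Call a round a *roll* if Eve plays *go* at $e$.

**Candidates for Eve.** Fix $\tau$. Choose times $r_1,r_2,\dots$ with $r_{k+1}>r_k+1$ as follows. For each choice of bits $x_1,\dots,x_{k-1}$, consider the path, if there is one, that respects $\tau$ and on which Eve rolls exactly at the times $r_j+x_j$ with $j<k$, each time returning to $u$. On it, Adam either stays in $u$ forever after these rolls or moves to $e$. Take $r_k$ later than all of these finitely many moves.

For $x\in\{0,1\}^\omega$ put $T_x=\{r_k+x_k\mid k\ge1\}$. Let $\sigma_{\tau,x}$ play *go* exactly at the times in $T_x$. If a path respects $\sigma_{\tau,x}$ and $\tau$ and violates $\mathsf{Par}$, then its set of rolls is exactly $T_x$, and every roll returns to $u$.

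**Candidates for Banach.** Fix $\mu$. By progressiveness and König's lemma, we can partition the rounds into consecutive finite intervals $J_0,J_1,\dots$ with the following property. Whatever the earlier play, if Mazur chooses the successor in the first round of $J_i$, then he passes within $J_i$.

Let $(B_y)_{y\in\{0,1\}^\omega}$ be infinite sets of positive even integers with pairwise finite intersections. Let $c_y$ map $B_y$ to the finite subsets of $\mathbb N$, taking each value infinitely often.

The strategy $\beta_{\mu,y}$ passes only in the first round of an interval $J_i$, and does so exactly when $i\in B_y$ and $c_y(i)$ is the set of earlier rolls. Whenever it chooses the successor of a roll, it chooses $\mathit{good}$. It is progressive, because at most one roll occurs while Banach keeps the lead.

**Conflicts.** Say that $(\tau,x)$ and $(\mu,y)$ *conflict* if $\sigma_{\tau,x},\tau,\beta_{\mu,y},\mu$ induce a path outside $\mathsf{Par}$. In that case Mazur chooses the successor of every roll. Therefore:

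> $(*)$ Every element of $T_x\setminus J_0$ lies in an interval $J_i$ with $i\in B_y$ and $c_y(i)=T_x\cap[0,\min J_i)$.

Given $\tau,x,\mu$, at most one $y$ gives a conflict. Indeed, $T_x$ meets infinitely many intervals, and distinct sets $B_y$ have finite intersection.

Given $\tau,\mu,y$, at most one $x$ gives a conflict. Suppose that $x$ and $x'$ both do. For large $k$, the times $r_k+x_k$ and $r_k+x'_k$ differ by at most 1 and lie in intervals of even index. So they lie in the same $J_i$. By $(*)$, the sets $T_x$ and $T_{x'}$ agree below $\min J_i$. Letting $k$ grow gives $x=x'$.

**Diagonalisation.** List the strategies of Adam and of Mazur without repetition as $\tau_\alpha$ and $\mu_\alpha$, for $\alpha<2^{\aleph_0}$. At stage $\alpha$, choose $x^\alpha$ so that $(\tau_\alpha,x^\alpha)$ conflicts with no $(\mu_\gamma,y^\gamma)$ with $\gamma<\alpha$. Then choose $y^\alpha$ so that $(\mu_\alpha,y^\alpha)$ conflicts with no $(\tau_\gamma,x^\gamma)$ with $\gamma\le\alpha$. Each choice excludes fewer than $2^{\aleph_0}$ values, so it can be made. The maps $\tau_\alpha\mapsto\sigma_{\tau_\alpha,x^\alpha}$ and $\mu_\alpha\mapsto\beta_{\mu_\alpha,y^\alpha}$ are as required. ∎

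## 6 Conclusions

On finite parity arenas, each order of the four strategy quantifiers describes almost-sure winning under some assumption about who foresees chance. The correspondence also yields algorithms and simple strategies for games with unbounded look-ahead.

The independence of the tape entries matters. Suppose that Adam has two actions, each of which loses with probability $1/2$ and otherwise returns to the same state. With independent entries he eventually loses, even if he sees the tape. If one coin decides which of the two actions is safe, he survives forever. For the same reason, for an $\omega$-regular objective Theorem 9 applies to the product of the arena with a deterministic parity automaton, with the tape drawn on that product.

We leave two questions open. First, in $W_{\mathsf A}$ and $W_{\mathsf E}$ the player who sees the tape also knows the opponent's pure strategy. We have not determined the regions obtained when that opponent may use private coins. Second, Theorem 16 shows that branching quantifiers escape our classification. We do not know whether the regions they define are computable, or even whether ZFC settles them on every finite arena.

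## References

1. E. Asarin, R. Chane-Yack-Fa & D. Varacca (2010): *Fair Adversaries and Randomization in Two-Player Games*. FoSSaCS, pp. 64–78.
2. C. S. Calude, S. Jain, B. Khoussainov, W. Li & F. Stephan (2017): *Deciding Parity Games in Quasipolynomial Time*. STOC, pp. 252–263.
3. A. Carayol, A. Haddad & O. Serre (2015): *Counting Branches in Trees Using Games*. arXiv:1505.03852.
4. A. Carayol & O. Serre (2020): *How Good Is a Strategy in a Game with Nature?* ACM Trans. Comput. Logic 21(3), Article 21.
5. K. Chatterjee, M. Jurdziński & T. A. Henzinger (2003): *Simple Stochastic Parity Games*. CSL, pp. 100–113.
6. E. A. Emerson & C. S. Jutla (1991): *Tree Automata, Mu-Calculus and Determinacy*. FOCS, pp. 368–377.
7. D. Gale & F. M. Stewart (1953): *Infinite Games with Perfect Information*. Contributions to the Theory of Games II, pp. 245–266.
8. G. Garnier & B. Ziliotto (2023): *Percolation Games*. Math. Oper. Res. 48(4), pp. 2156–2166.
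9. E. Grädel (2008): *Banach-Mazur Games on Graphs*. FSTTCS, pp. 364–382.
10. L. Henkin (1961): *Some Remarks on Infinitely Long Formulas*. Infinitistic Methods, pp. 167–183.
11. N. Klarlund (1994): *Progress Measures, Immediate Determinacy, and a Subset Construction for Tree Automata*. Ann. Pure Appl. Logic 69, pp. 243–268.
12. D. A. Martin (1975): *Borel Determinacy*. Ann. of Math. 102, pp. 363–371.
13. Y. Oualhadj, L. Tible & D. Varacca (2018): *Banach-Mazur Parity Games and Almost-sure Winning Strategies*. arXiv:1806.10025.
14. C. Pla, H. Richard, M. Abeille, N. Merlis & V. Perchet (2026): *On the Hardness of Reinforcement Learning with Transition Look-Ahead*. AISTATS. arXiv:2510.19372.
15. L. Staiger (1997): *Rich ω-Words and Monadic Second-Order Arithmetic*. CSL, pp. 478–490.
16. H. Völzer & D. Varacca (2012): *Defining Fairness in Reactive and Concurrent Systems*. J. ACM 59(3), Article 13.
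17. W. Zielonka (1998): *Infinite Games on Finitely Coloured Graphs with Applications to Automata on Infinite Trees*. Theoret. Comput. Sci. 200, pp. 135–183.
18. W. Zielonka (2004): *Perfect-Information Stochastic Parity Games*. FoSSaCS, pp. 499–513.
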